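# STEIN CONFIDENCE SETS BASED ON THE ORDINARY BOOTSTRAP AND ITS ITERATES: FINITE-SAMPLE DOMINATION UNDER WEAK SHRINKAGE OR IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Stein estimator, which shrinks the mean of a $N_d(\theta,I)$ sample toward a subspace $\mathbb L$ of codimension $p\ge3$, is a standard example of bootstrap inconsistency. We show that the confidence ball given by the ordinary parametric bootstrap, resampling about the sample mean, can nevertheless dominate the classical ball. Its coverage then exceeds the nominal level for every $\theta$ and every sample size, and its radius is smaller for every sample. For all sufficiently small shrinkage constants, at any level whose $\chi^2_d$ quantile exceeds $d$, the ball built from $k$ nested levels of resampling dominates if and only if $p\ge 2k+3$. For the James–Stein constant $p-2$, with the level and $\dim\mathbb L$ fixed, the single bootstrap and the calibrated double bootstrap dominate for all sufficiently large $d$. So does each additively corrected iterate, and a slowly growing number of such iterations attains the smallest possible radius to first order as $d\to\infty$. The bounds on the shrinkage constant and on $d$ are not explicit. Partial extensions to non-normal location families are given.

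*Key words and phrases:* Confidence set, domination, iterated bootstrap, Pinsker bound, prepivoting, Stein estimator, superharmonic function, uniform coverage.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from $N_d(\theta,I)$, with mean $\bar X$. Let $\mathbb L$ be a linear subspace of $\mathbb R^d$ of dimension $q$ and codimension $p=d-q\ge3$, and let $J$ be the orthogonal projection onto $\mathbb L^\perp$. For $0<c<2(p-2)$, the generalized Stein estimator $T_{n,S}=\bar X-n^{-1}c\|J\bar X\|^{-2}J\bar X$ has smaller quadratic risk than $\bar X$ (James and Stein (1961)). One would like to turn this gain into a confidence ball about $T_{n,S}$ that is smaller than the classical ball about $\bar X$ and still keeps its level. The distribution of $\|T_{n,S}-\theta\|$ depends on $\theta$, so it is natural to find the radius by the bootstrap.

The ordinary parametric bootstrap is, however, inconsistent when $\theta\in\mathbb L$ (Beran (1997)), and it is also inconsistent as $d\to\infty$ (Beran (1995)). Cheung, Lee and Young (2006) therefore studied two modifications, the $m$ out of $n$ bootstrap and an adaptive bootstrap, together with their iterated versions. They obtained orders of coverage error at each fixed $\theta$. They also found that none of these procedures is asymptotically correct when $\theta$ lies at distance of order $n^{-1/2}$ from $\mathbb L$, which is the region where shrinkage gives an appreciable gain. This leaves open whether a bootstrap Stein ball can keep its level over the whole parameter space, and what iteration does to that property.

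Much is known about other constructions; see Casella and Hwang (2012) for a review. Hwang and Casella (1982, 1984) proved, for a range of $c$, that recentring the classical ball at the positive-part estimator increases its coverage. Shinozaki (1989) and Tseng and Brown (1997) constructed non-spherical sets of smaller volume. For balls of variable radius, Casella and Hwang (1983) proposed an empirical Bayes radius, Samworth (2005) proposed analytic and parametric bootstrap radii, and Abeysekera and Kabaila (2017) optimized the centre and radius by computer. The evidence that these balls keep their level at every $\theta$ is numerical. Beran (1995) obtained correct coverage in the limit $d\to\infty$ by resampling about a specially chosen mean. Samworth (2003) observed that the inconsistent bootstrap can perform better than its consistent modifications.

We prove that the unmodified bootstrap and its iterates dominate the classical ball in two regimes. The first has fixed dimension and small $c$. There, at conventional levels, $k$ levels of resampling give domination exactly when $p\ge2k+3$. Stein's condition $p\ge3$ is thus the first of a sequence, in which each level of resampling costs two dimensions. The second regime has $c=p-2$ and large $d$. There the single bootstrap, the calibrated double bootstrap and each additively corrected iterate dominate. For $\theta\in\mathbb L$, the $k$th additive iterate divides the squared radius by about $k+1$. By comparison, with $c=p-2$ and $q$ fixed, any radius that is consistent on $\mathbb L$ has a limiting worst-case coverage that tends to zero as $d$ grows.

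The explanation is that the gain from shrinkage behaves like $\|J\theta\|^{-2}$, and the bootstrap replaces it by an average over nearby parameter values. When this function is superharmonic the gain is underestimated, and the ball is conservative. Iteration brings in higher powers of the Laplacian. Superharmonicity entered point estimation with Stein (1981), and powers of an averaging operator are familiar from iterated bootstrap bias correction (Hall and Martin (1988)). For coverage the iteration is nonlinear, and the margin above the nominal level vanishes as $\|J\theta\|\to\infty$. Our main technical step is therefore an expansion to all orders whose remainder is uniform in $d$ and, for fixed $d$, proportional to $c$.

Section 2 defines the confidence sets. Section 3 gives their coverage far from $\mathbb L$. Sections 4 and 5 treat the two regimes, and Section 6 treats other location families. Proofs are collected in the Appendix.

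## 2. Stein Balls and Bootstrap Iteration

Write $X=n^{1/2}\bar X$ and $\xi=n^{1/2}\theta$, so that $X\sim N_d(\xi,I)$. For $c>0$, let $T$ be either of the maps
$$T(x)=x-c\|Jx\|^{-2}Jx,\qquad T(x)=x-\min\{1,c\|Jx\|^{-2}\}Jx .$$
Then $T_{n,S}=n^{-1/2}T(X)$ is the Stein estimator or its positive-part version, and all our results hold for both. The root is $L=\|T(X)-\xi\|^2$. Denote its distribution function by $H(\cdot\mid\xi)$, and the $\chi^2_d$ distribution function by $G$. Bootstrap distributions are taken to be computed exactly, without Monte Carlo error.

For $\alpha\in(0,1)$ and $k\ge0$, define
$$\mathcal S_k(\alpha)=\{\vartheta\in\mathbb R^d: n\|T_{n,S}-\vartheta\|^2\le y_k(X,\alpha)\},\qquad \pi_k(\alpha\mid\xi)=\mathbb P_\xi\{L\le y_k(X,\alpha)\},$$
so that $\pi_k$ is the coverage probability. We start from the classical squared radius $y_0(x,\alpha)=G^{-1}(\alpha)$, and use one of the two standard forms of iteration.

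1. *Calibration*, or prepivoting (Beran (1987)), adjusts the nominal level:
$$y_{k+1}(x,\alpha)=y_k(x,\beta_k(x,\alpha)),\qquad \beta_k(x,\alpha)=\inf\{\beta\in[0,1]:\pi_k(\beta\mid x)\ge\alpha\}.$$
Here $G^{-1}(0)=0$, $G^{-1}(1)=\infty$ and $\inf\emptyset=1$. Each $y_k$ is nondecreasing in the level.

2. *Additive correction* (Hall and Martin (1988)) adjusts the critical value:
$$y_{k+1}(x,\alpha)=y_k(x,\alpha)+e_k(x,\alpha),$$
where $e_k(\xi,\alpha)$ is the $\alpha$th quantile of $L-y_k(X,\alpha)$ under $\mathbb P_\xi$. A negative $y_k$ gives the empty set.

Under both schemes $y_1(x,\alpha)$ is the $\alpha$th quantile of $H(\cdot\mid x)$. Thus $\mathcal S_1(\alpha)$ is the ordinary $n$ out of $n$ parametric bootstrap ball, with resamples drawn from $N_d(\bar X,I)$, and $\mathcal S_k(\alpha)$ uses $k$ nested levels of such resampling.

We say that $\mathcal S_k(\alpha)$ *dominates* if
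$$\pi_k(\alpha\mid\xi)>\alpha\ \text{ for all }\xi\in\mathbb R^d,\qquad y_k(x,\alpha)<G^{-1}(\alpha)\ \text{ for all }x\in\mathbb R^d .$$
This property does not involve $n$. It therefore applies at every sample size, and in particular to every $\theta$ at distance of order $n^{-1/2}$ from $\mathbb L$. Under either scheme,
$$\pi_k(\alpha\mid x)\ge\alpha\quad\text{implies}\quad y_{k+1}(x,\alpha)\le y_k(x,\alpha). \tag{1}$$

For comparison, we first record what consistency on $\mathbb L$ entails. The argument is of a familiar kind; see Kabaila (1995) and Andrews and Guggenberger (2010).

**Proposition 1.** *Suppose that a data-dependent $\hat y_n$ converges in probability, when $\theta=0$, to the true quantile $y_1(0,\alpha)$. Then*
$$\limsup_{n\to\infty}\ \inf_\theta\ \mathbb P\{n\|T_{n,S}-\theta\|^2\le\hat y_n\}\le G(y_1(0,\alpha)).$$
*If $c=p-2$, the bound is at most $G((q+2)/(1-\alpha))$, which tends to zero as $d\to\infty$ with $q$ and $\alpha$ fixed.*

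Proposition 1 applies to the $m$ out of $n$ and adaptive bootstrap radii. In high dimension, a ball centred at $T_{n,S}$ can keep its level uniformly only if its radius is inconsistent on $\mathbb L$.

## 3. $\theta$ far from $\mathbb L$

Define
$$\kappa=G^{-1}(\alpha)/d,\qquad \mu_j=j\{\kappa(p-2j-2)-2c(\kappa-1)\},\quad j\ge1 .$$
The condition $\kappa>1$, used below, holds at all conventional confidence levels.

**Theorem 1.** *Fix $d\ge p\ge3$, $c>0$, $\alpha\in(0,1)$ and $k\ge0$. Under either scheme, as $t=n^{1/2}\|J\theta\|\to\infty$,*
$$\mathbb P\{\theta\in\mathcal S_k(\alpha)\}=\alpha+\kappa\,G'(d\kappa)\,c(2p-4-c)\,\mu_1\cdots\mu_k\,t^{-2k-2}+O(t^{-2k-4}). \tag{2}$$

The case $k=0$ is classical; see Hwang and Casella (1984). At a fixed $\theta\notin\mathbb L$, the coverage error is $O(n^{-k-1})$. The signs of the $\mu_j$ give necessary conditions for domination.

**Corollary 1.** *Under the conditions of Theorem 1:*

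(i) *if $c=p-2$ and $G^{-1}(\alpha)>2d(p-2)/p$, then $\mathcal S_1(\alpha)$ has coverage below $\alpha$ for all large $t$;*

(ii) *if $p\le2k+2$ and $\kappa>1$, then, for all but at most $k$ values of $c>0$, one of $\mathcal S_{k-1}(\alpha)$ and $\mathcal S_k(\alpha)$ has coverage below $\alpha$ for all large $t$.*

In (i) we have $\mu_1=2(p-2)-\kappa p<0$. In (ii) we have $\mu_k<0$, so the leading terms for $k-1$ and $k$ have opposite signs unless $(2p-4-c)\mu_1\cdots\mu_{k-1}=0$.

The choice of resampling mean matters. If the single bootstrap resamples from $N_d(T_{n,S},I)$, then (2) holds for $k=1$ with $\mu_1$ replaced by $\mu_1-2c$. For $c=p-2$ this equals $-\kappa p$, so that version undercovers for large $t$ in every dimension.

## 4. First Regime: Weak Shrinkage

**Theorem 2.** *Fix $d\ge p\ge3$, $\alpha\in(0,1)$ and $k\ge1$, and use either scheme. There is $c_0>0$ such that the following hold for $0<c<c_0$.*

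(i) *If $p\ge2k+3$, then $\mathcal S_1(\alpha)\supseteq\cdots\supseteq\mathcal S_k(\alpha)$, and each of these sets dominates.*

(ii) *If $p\le2k+1$, or if $p=2k+2$ and $\kappa>1$, then for every $n$ the coverage of $\mathcal S_k(\alpha)$ is below $\alpha$ at some $\theta$.*

*In* (i), *$c_0$ can be chosen uniformly for $\alpha$ in a compact subset of $(0,1)$.*

For small $c$ and conventional levels, the single bootstrap therefore dominates exactly when $p\ge5$, and the double bootstrap exactly when $p\ge7$. Although every iteration improves the order of the error in (2), only the first $\lfloor (p-3)/2\rfloor$ levels of resampling preserve the nominal level as $c\to0$.

## 5. Second Regime: the James–Stein Constant in High Dimension

A small $c$ gives only a small reduction in radius. In this section we take the standard value $c=p-2$, and hold $q$ fixed.

### 5.1. Coverage

**Theorem 3.** *Fix $q\ge0$, $\alpha\in(0,1)$ and $k\ge1$, and let $c=p-2$. Use additive correction, or use calibration with $k\le2$. There is $d_0$ such that, for every $d\ge d_0$, we have $\mathcal S_1(\alpha)\supseteq\cdots\supseteq\mathcal S_k(\alpha)$ and each of these sets dominates. The number $d_0$ can be chosen uniformly for $\alpha$ in a compact subset of $(0,1)$.*

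The conclusion has no error term: for each $d\ge d_0$, the coverage exceeds $\alpha$ at every $\theta$ and $n$. Some restriction on $d$ is necessary. For $q=0$ and $\alpha=0.95$, Corollary 1(i) rules out $3\le d\le13$. We do not obtain a numerical upper bound for $d_0$. Nor have we settled calibration with $k\ge3$ for this value of $c$.

### 5.2. Radius

Write $\tau=\|J\xi\|^2/d$, and define
$$b_k(\tau)=\frac{k!}{(\tau+1)(\tau+2)\cdots(\tau+k+1)} .$$

**Theorem 4.** *Fix $q\ge0$, $\alpha\in(0,1)$ and $\eta>0$, and let $d\to\infty$.*

(i) *With $c=p-2$, additive correction and any fixed $k$,*
$$\sup_\xi\ \mathbb P_\xi\left\{\left|\frac{y_k(X,\alpha)}{d}-\frac{\tau}{1+\tau}-b_k(\tau)\right|>\eta\right\}\to0 .$$

(ii) *For each $d$, let $\hat y$ be the squared radius of a confidence ball for $\xi$, with any data-dependent centre, whose coverage is at least $\alpha$ for all $\xi$. Then, for each fixed $\tau>0$,*
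$$\liminf_{d\to\infty}\ \sup_{\|J\xi\|^2=d\tau}\mathbb P_\xi\left\{\frac{\hat y}{d}\ge\frac{\tau}{1+\tau}-\eta\right\}\ge\alpha .$$

Part (ii) is a form of the bound of Pinsker (1980), and is included for comparison; see also Beran (1995). By part (i), when $\theta\in\mathbb L$ the volume of $\mathcal S_k(\alpha)$ relative to the classical ball is $\{k+1+o_p(1)\}^{-d/2}$. Since $b_k\le1/(k+1)$, Theorems 3 and 4 and a diagonal argument give the following.

**Corollary 2.** *Fix $q$ and $\alpha$, let $c=p-2$, and use additive correction. There are integers $k_d\to\infty$ such that $\mathcal S_{k_d}(\alpha)$ dominates for all large $d$, and $y_{k_d}(X,\alpha)/d-\tau/(1+\tau)\to0$ in probability, uniformly in $\xi$.*

Iteration therefore removes the first-order error in the radius of the high-dimensional bootstrap. It does so without changing the resampling distribution, and the finite-sample guarantee is kept.

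## 6. Other Location Families

Suppose now that the observations have density $f_0(x-\theta)$, with $f_0$ known, and that resamples are drawn from the same family. The definitions of Section 2 apply, with $G$ the distribution function of $n\|\bar X-\theta\|^2$.

**Theorem 5.** (i) *Let $f_0$ be positive, spherically symmetric and smooth, and suppose that $f_0$ and all its derivatives decrease faster than any power. Then, for each fixed $n$, Theorem 2 holds in the cases $p\ge2k+3$ and $p\le2k+1$, with $c_0$ allowed to depend on $n$ and $f_0$.*

(ii) *Let $f_0$ be any density with mean zero and identity covariance matrix. Let $\delta_n$ be the total variation distance between the law of $n^{1/2}(\bar X-\theta)$ and $N_d(0,I)$. Suppose that, in the normal model, $\mathcal S_1$ dominates at all levels near $\alpha$, as in Theorem 2(i) or Theorem 3. Then $\delta_n\to0$ and, for all large $n$,*
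$$\inf_{\theta\in\mathbb R^d}\mathbb P\{\theta\in\mathcal S_1(\alpha)\}\ge\alpha-2\delta_n .$$

## A. Appendix

Throughout, $C$ denotes a positive constant whose value may change between occurrences.

### A.1. A uniform expansion

Put $\gamma=c/d$, $F(s)=G(ds)$, $f=F'$ and $u(x)=d/\|Jx\|^2$. Write $u=u(\xi)$ and $\epsilon=u^{1/2}$. We index levels by $\kappa$, and set $Y_k(x,\kappa)=y_k(x,F(\kappa))/d$. For any radius function $Y(x,\kappa)$, define $K$ by
$$F(K(\xi,\kappa))=\mathbb P_\xi\{L\le dY(X,\kappa)\},$$
and let $K_k$ correspond to $Y_k$. The coverage of $\mathcal S_k(\alpha)$ exceeds $\alpha$ exactly when $K_k>\kappa$.

Let $\kappa$ range over an open interval $\mathcal I\subset(0,\infty)$, and let $(d,p,c)$ range over a set on which $\gamma$ is bounded. Assume one of the following:

(a) $\gamma$ is bounded away from zero;

(b) $d$ and $p$ are fixed, and the radius functions concerned are bounded uniformly in $x$, $c$ and $\kappa\in\mathcal I$.

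In this section $O(\cdot)$ refers to $u\to0$. Unless stated otherwise, it is uniform in $(d,p,c)$ and on compact subsets of $\mathcal I$.

A *coefficient* is a smooth function of $\kappa$, and possibly of further real arguments, which may depend on $(d,p,c)$. It and each of its derivatives must be bounded on compact sets, uniformly in $(d,p,c)$. An example is
$$\psi(s)=\frac{f'(s)}{d\,f(s)}=\frac12\left(\frac{1-2/d}{s}-1\right),\qquad s>0 .$$
Call $Y$ *regular* if, for every $N$, there are coefficients $a_i$ with
$$Y(x,\kappa)=\kappa+\gamma\sum_{i=1}^{N-1}a_i(\kappa)u(x)^i+O(\gamma u(x)^N).$$

**Proposition 2.** *Under* (a) *or* (b), *and for either scheme, $Y_k$ and $K_k$ are regular. Moreover*
$$K_k(\xi,\kappa)=\kappa+A_ku^{k+1}+O(\gamma u^{k+2}),\qquad Y_1(\xi,\kappa)=\kappa-A_0u+O(\gamma u^2), \tag{3}$$
*where $A_k=\gamma\kappa(2p-4-c)\mu_1\cdots\mu_k/d^{k+1}$.*

We need two lemmas. Write $X=\xi+(dS)^{1/2}U$, where $S$ has density $f$, and $U$ is independent of $S$ and uniform on the unit sphere. Define
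$$w=d^{1/2}\|J\xi\|^{-2}(J\xi)^{\mathrm T}U,\qquad \omega=\|JU\|^2,\qquad D=1+2S^{1/2}w+uS\omega .$$
Then $|w|\le\epsilon$, $0\le\omega\le1$ and $u(X)=u/D$. If $\|JX\|^2\ge c$, expanding the square gives
$$L/d=S-\gamma D^{-1}(2S^{1/2}w+2uS\omega-\gamma u). \tag{4}$$

A *form* is a finite sum of monomials $u^iw^j\omega^l$, each multiplied by a coefficient. It has *order* $m$ if $2i+j\ge m$ in each monomial, and it is then $O(\epsilon^m)$. For functions $s$ and $h$ of $U$, put
$$\langle h\rangle_s=\mathbb E\{f(s)h\}/\mathbb Ef(s).$$

**Lemma 1.** *Let $\sigma$ and $h$ be forms of order $1$, and let $z$ range over a compact subset of $(0,\infty)$. For each $N$, $\langle h\rangle_{z+\sigma}$ equals, up to $O(\epsilon^N)$, a polynomial in $u$ without constant term. Its coefficients are coefficients in the above sense, with $z$ as a further argument.*

*Proof.* Let $\nabla_0$ and $\Delta_0$ be the gradient and Laplacian on the unit sphere. We have
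$$\|\nabla_0w\|^2=u-w^2,\qquad \nabla_0w\cdot\nabla_0\omega=2w(1-\omega),\qquad\|\nabla_0\omega\|^2=4\omega(1-\omega).$$
Hence the inner product of the gradients of two forms is a form, and the orders add. With $r=j+2l$, we also have
$$\Delta_0(w^j\omega^l)=-r(r+d-2)w^j\omega^l+j(j-1)uw^{j-2}\omega^l+2l(2l+2j+p-2)w^j\omega^{l-1}.$$
After division by $d$, the three numerical factors are bounded in $(d,p)$, and the first is at least $2/3$ in modulus when $r\ge1$. By induction on $r$, a form $h$ of order $m$ can be written as
$$h=\mathbb Eh-d^{-1}\Delta_0g,$$
where $g$ is a form of order $m$, and $\mathbb Eh$ is a form of order $m$ in $u$ alone. With $s=z+\sigma$, integration by parts on the sphere gives
$$\langle h\rangle_s=\mathbb Eh+\langle\psi(s)\,\nabla_0g\cdot\nabla_0\sigma\rangle_s .$$
By Taylor expansion of $\psi$ about $z$, the last integrand is a form of order $m+1$, plus $O(\epsilon^N)$. Repeating this step $N$ times proves the lemma. $\square$

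**Lemma 2.** *Assume* (a) *or* (b). *If $Y$ is regular, then so is $K$. Moreover, for each $N$ there is a form $\sigma$ of order $1$ such that $s=\kappa+\gamma\sigma$ has the following properties. At $S=s$ we have $L/d=Y(X,\kappa)+O(\gamma\epsilon^N)$, and*
$$\mathbb EF(s-C\gamma\epsilon^N)\le F(K)\le\mathbb EF(s+C\gamma\epsilon^N). \tag{5}$$

*Proof.* We first show that, for small $u$,
$$\mathbb P_\xi\{S>(25u)^{-1},\ L\le dY(X,\kappa)\}\le C\gamma e^{-d/(100u)} . \tag{6}$$
Under (a), this follows from the Chernoff bound $\mathbb P(S>v)\le e^{-dv/4}$, valid for $v\ge6$. Under (b), note that $\|JX\|^2\ge c$ implies $\|T(X)-X\|\le c^{1/2}$. If also $S>(25u)^{-1}$, then $L/d\ge(S^{1/2}-\gamma^{1/2})^2>Y$. The event in (6) is therefore contained in $\{\|JX\|^2<c\}$, which has probability at most $Cc^{p/2}e^{-d/(4u)}$.

Now suppose $S\le(25u)^{-1}$. Then $1/2\le D\le2$, so (4) holds for small $u$, and
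$$L/d-Y(X,\kappa)=S-\kappa+O\{\gamma\epsilon(1+S^{1/2})\}.$$
This has the sign of $S-\kappa$ unless $|S-\kappa|\le C\gamma\epsilon$. For $S$ near $\kappa$, expansion of the powers of $D^{-1}$ gives
$$L/d-Y(X,\kappa)=S-\kappa-\gamma W(S)+O(\gamma\epsilon^N),$$
where $W(S)$ is a form of order $1$ whose coefficients have $S$ as a further argument.

Iterate the map $s\mapsto\kappa+\gamma W(s)$, expanding about $\kappa$ at each step. Each step gains a factor $\epsilon$, so we obtain $s=\kappa+\gamma\sigma$ with $s-\kappa-\gamma W(s)=O(\gamma\epsilon^N)$. The derivative of $S-\gamma W(S)$ is at least $1/2$. Hence, on $\{S\le(25u)^{-1}\}$, the coverage event lies between the two events $\{S\le s\pm C\gamma\epsilon^N\}$. By Stirling's formula, $f\ge e^{-Cd}$ on compact subsets of $(0,\infty)$. For small $u$, the probability (6) can therefore be absorbed by increasing $C$. This proves (5).

For $0\le\lambda\le1$, define $z(\lambda)$ by $\mathbb EF(z(\lambda)+\lambda\gamma\sigma)=F(K)$. Then $z(0)=K$. By (5), $z(1)=\kappa+O(\gamma\epsilon^N)$, and $z(\lambda)=\kappa+O(\gamma\epsilon)$ throughout. Differentiation gives
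$$z'(\lambda)=-\gamma\langle\sigma\rangle_{z(\lambda)+\lambda\gamma\sigma}.$$
By Lemma 1,
$$z(\lambda)=\kappa+\gamma\int_\lambda^1Q(z(v),v)\,\mathrm dv+O(\gamma\epsilon^N),$$
where $Q$ is a polynomial in $u$ without constant term, whose coefficients have $(z,v)$ as further arguments. Substitute this equation into itself repeatedly, expanding about $z=\kappa$. Each substitution gains a factor $u$. Setting $\lambda=0$ shows that $K$ is regular. $\square$

*Proof of Proposition 2.* We first prove regularity. The function $Y_0=\kappa$ is regular. Suppose that $Y_k$ is regular, and define
$$\tilde Y(x,\kappa')=\begin{cases}Y_k(x,\kappa')&\text{under calibration,}\\ Y_k(x,\kappa)+\kappa'-\kappa&\text{under additive correction.}\end{cases}$$
This function is regular and nondecreasing in $\kappa'$, with $\kappa$ as a further argument. By Lemma 2, so is the corresponding $\tilde K$. Under both schemes,
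$$Y_{k+1}(x,\kappa)=\tilde Y(x,\kappa+\mathcal E(x)),\qquad\kappa+\mathcal E(x)=\inf\{\kappa':\tilde K(x,\kappa')\ge\kappa\}.$$

Reversion of the expansion of $\tilde K$ gives $\kappa^*=\kappa+\gamma\sum_{1\le i<N}a_i^*(\kappa)u(x)^i$, with coefficients $a_i^*$, such that
$$\tilde K(x,\kappa^*-C\gamma u(x)^N)<\kappa<\tilde K(x,\kappa^*+C\gamma u(x)^N).$$
By monotonicity, $\kappa+\mathcal E$ is regular, and
$$\tilde K(\xi,\kappa+\mathcal E(\xi))=\kappa+O(\gamma u^N)\quad\text{for every }N. \tag{7}$$
Composition of expansions shows that $Y_{k+1}$ is regular. Lemma 2 then gives the regularity of each $K_k$.

All the required uniformity has now been established, and it remains to identify the leading coefficients. For this we may fix $(d,p,c,\kappa)$ and let $u\to0$. Note that $\mathbb Ew=0$, $\mathbb Ew^2=u/d$ and $\mathbb E\omega=p/d$. Put $\nu=2\kappa\psi(\kappa)+2/d$, which equals $1-\kappa$.

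For $k=0$, solving $L/d=\kappa$ by means of (4) gives
$$s=\kappa+2\gamma\kappa^{1/2}w+(2\gamma^2-4\gamma\kappa)w^2+2\gamma\kappa u\omega-\gamma^2u+O(\epsilon^3).$$
A second-order Taylor expansion of $F$ in (5) yields $K_0=\kappa+A_0u+O(\epsilon^3)$, with
$$A_0=2\gamma\kappa(p-2)/d+\gamma^2(\nu-1). \tag{8}$$
This is the stated value.

Suppose that the expansion of $K_k$ in (3) holds, and put $m=k+1$. Since $\tilde K(x,\kappa)=K_k(x,\kappa)$, there is a constant $a$ with
$$\mathcal E(x)=-A_ku(x)^m+a\,u(x)^{m+1}+O(u(x)^{m+2}).$$
For $k=0$ this identifies the expansion of $Y_1=\kappa+\mathcal E$ in (3).

Compare $Y_{k+1}(X,\kappa)$ with $\tilde Y(X,\kappa+\mathcal E(\xi))$. By (7), the latter has coverage $F(\kappa)+O(u^N)$. For bounded $S$ we have $D=1+O(\epsilon)$, and therefore
$$Y_{k+1}(X,\kappa)-\tilde Y(X,\kappa+\mathcal E(\xi))=-A_ku^m(D^{-m}-1)+O(u^m\epsilon^3).$$
Let $s_1$ and $s_0$ be the boundaries given by Lemma 2 for these two radius functions, with $N$ large. Both equal $\kappa+2\gamma\kappa^{1/2}w+O(\epsilon^2)$. Between them,
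$$D=1+2\kappa^{1/2}w+2\gamma w^2+\kappa u\omega+O(\epsilon^3),$$
and the $S$-derivative of the truncated expansion of $L/d-\tilde Y$ is $1-\gamma\kappa^{-1/2}w+O(\epsilon^2)$. Hence $s_1-s_0=-A_ku^mh+O(u^m\epsilon^3)$, where
$$h=-2m\kappa^{1/2}w+\{2m(m+1)\kappa-4m\gamma\}w^2-m\kappa u\omega. \tag{9}$$
By (5) and the mean value theorem,
$$\begin{aligned}F(K_{k+1})-F(\kappa)&=-A_ku^mf(\kappa)\,\mathbb E\big[\{1+2d\gamma\kappa^{1/2}\psi(\kappa)w\}h\big]+O(u^m\epsilon^3)\\&=A_ku^{m+1}f(\kappa)\,\frac md\{\kappa(p-2m-2)+2c\nu\}+O(u^m\epsilon^3).\end{aligned} \tag{10}$$
Thus the coefficients of $u,\dots,u^m$ in $K_{k+1}$ vanish, and that of $u^{m+1}$ is $A_k\mu_m/d=A_{k+1}$. Regularity supplies the uniform remainder in (3). $\square$

### A.2. Proofs of Theorem 1 and Proposition 1

Condition (a) holds for a single triple $(d,p,c)$. Theorem 1 follows from (3), since $f(\kappa)=dG'(d\kappa)$ and $u=d/t^2$.

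Resampling about the Stein estimator replaces $Y_1(x,\kappa)$ by $Y_1(T(x),\kappa)$. This is again regular, because $u(T(x))=u(x)\{1-\gamma u(x)\}^{-2}$ for small $u(x)$. The effect is to add $2\gamma u$ to (9) with $m=1$, which changes $\mu_1$ to $\mu_1-2c$.

For Proposition 1, fix $\xi$ and take $\theta=n^{-1/2}\xi$. By contiguity, $\hat y_n$ still converges in probability to $y_1(0,\alpha)$. The upper limit of the coverage is therefore at most $H(y_1(0,\alpha)\mid\xi)$, which tends to $G(y_1(0,\alpha))$ as $\|J\xi\|\to\infty$. If $c=p-2$, then $\mathbb E_0L\le q+2$ for both versions of $T$. Markov's inequality gives $y_1(0,\alpha)\le(q+2)/(1-\alpha)$.

### A.3. Proof of Theorem 2

Fix $d$ and $p$, and let $c\to0$. Write $\chi=G^{-1}(\alpha)=d\kappa$. Error terms in this section are uniform in $x,\xi\in\mathbb R^d$, and for $\chi$ in compact subsets of $(0,\infty)$.

Let $\mathcal Mg(\xi)$ and $\mathcal Bg(\xi)$ be the averages of a function $g$ over the sphere and the ball of radius $\chi^{1/2}$ about $\xi$. Define
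$$h_0=2\kappa(p-2)\,\mathcal B\|J\cdot\|^{-2},\qquad h_k=(1-\mathcal M)^kh_0 .$$
Since $p\ge3$, the integral of $\|Jx\|^{-5/2}$ over a unit ball is bounded uniformly in its centre. It follows that each $h_k$ is bounded and uniformly continuous in $(\xi,\chi)$. It depends on $\xi$ only through $J\xi$.

**Lemma 3.** *Suppose that $y(x)=\chi+c\,g(x,\chi)+o(c)$, with $g$ bounded and uniformly continuous. Then*
$$\mathbb P_\xi\{L\le y(X)\}=G\big(\chi+c\,(h_0+\mathcal Mg)(\xi)+o(c)\big).$$

*Proof.* Let $\varphi_\xi$ be the density of $X$, and put $V(v)=Jv/\|Jv\|^2$, so that $\operatorname{div}V=(p-2)\|Jv\|^{-2}$. The map $T$ is a bijection from $\{\|Jx\|^2>c\}$ onto $\{Jv\ne0\}$. If $\rho=\|Jv\|$, the preimage $x$ of $v$ has
$$\|Jx\|=r(\rho)=\{\rho+(\rho^2+4c)^{1/2}\}/2 .$$
Discard the event $\|JX\|<r(c^{1/2})$, which has probability $O(c^{3/2})$. The remaining part of the law of $T(X)$ is carried by $\{\rho\ge c^{1/2}\}$. By Taylor expansion in $c/\rho^2$, its density there is
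$$\varphi_\xi(x)\{r(\rho)/\rho\}^{p-1}r'(\rho)=\varphi_\xi(v)+c\operatorname{div}(\varphi_\xi V)(v)+O\{c^2(\rho^{-2}+\rho^{-4})\}.$$
On this set $c^2\rho^{-4}\le c^{5/4}\rho^{-5/2}$. Within a ball of bounded radius, the integral of $\varphi_\xi+c|\operatorname{div}(\varphi_\xi V)|$ over $\{\rho<c^{1/2}\}$ is $O(c^{3/2})$. Consequently, for Borel sets $A$ contained in a ball of bounded radius about $\xi$,
$$\mathbb P_\xi\{T(X)\in A\}=\int_A\{\varphi_\xi+c\operatorname{div}(\varphi_\xi V)\}+O(c^{5/4}). \tag{11}$$

Off the discarded event we have $\|T(X)-X\|\le c^{1/2}$. By uniform continuity of $g$, the coverage event then lies between two events $\{T(X)\in A_\pm\}$, where
$$A_\pm=\{\xi+v:\|v\|^2\le\chi+c\,g(\xi+\chi^{1/2}v/\|v\|,\chi)\pm o(c)\}.$$
The integral of $\varphi_\xi$ over $A_\pm$ is $G(\chi)+cG'(\chi)\mathcal Mg(\xi)+o(c)$.

The sets $A_\pm$ differ from the ball $A_0$ of radius $\chi^{1/2}$ about $\xi$ by sets of volume $O(c)$. By Hölder's inequality, replacing $A_\pm$ by $A_0$ changes the integral of the divergence by $o(1)$. On the boundary of $A_0$, the density $\varphi_\xi$ takes a constant value $\bar\varphi$, and $\bar\varphi\operatorname{vol}(A_0)=2\kappa G'(\chi)$. Two applications of the divergence theorem give
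$$\int_{A_0}\operatorname{div}(\varphi_\xi V)=\bar\varphi\int_{A_0}\operatorname{div}V=G'(\chi)h_0(\xi).$$
The singularity along $\mathbb L$ contributes nothing, since the flux through a tube of radius $\rho$ is $O(\rho^{p-2})$. The lemma now follows from (11). $\square$

We claim that, under either scheme,
$$y_k(x,\alpha)=\chi-c\sum_{j<k}h_j(x)+o(c),\qquad\pi_k(\alpha\mid\xi)=G\big(\chi+c\,h_k(\xi)+o(c)\big). \tag{12}$$
The first relation is trivial for $k=0$. For any $k$ it implies the second, by Lemma 3 and the identity $h_0-\sum_{j<k}\mathcal Mh_j=h_k$.

Under calibration, the second relation and monotonicity give $G^{-1}(\beta_k(x,\alpha))=\chi-ch_k(x)+o(c)$. Under additive correction, Lemma 3 with a constant added to $g$ gives $e_k(x,\alpha)=-ch_k(x)+o(c)$. In both cases the first relation follows for $k+1$, which proves (12).

*Part* (i). Let $\Delta$ be the Laplacian on $\mathbb R^d$. Green's formula gives $1-\mathcal M=\mathcal N(-\Delta)$. Here $\mathcal N$ is convolution with the Green function of the ball of radius $\chi^{1/2}$, with pole at its centre. This kernel is nonnegative, integrable and compactly supported. If $p>2j+2$, then, in the sense of distributions,
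$$(-\Delta)^j\|Jx\|^{-2}=\|Jx\|^{-2j-2}\prod_{i=1}^j2i(p-2i-2),$$
and the right side is positive and locally integrable. For $j\le k$, therefore, $h_j$ is a positive multiple of $\mathcal B\mathcal N^j\|J\cdot\|^{-2j-2}$, and is positive everywhere.

Take an interval $\mathcal I$ with compact closure in $(0,\infty)$ that contains the relevant values of $\kappa$. By (12), condition (b) holds for $Y_0,\dots,Y_k$ when $c$ is small. For small $c$, the ratios $A_j/\gamma$, $j\le k$, are bounded below by a positive constant. Proposition 2 gives $u_0>0$, independent of $c$, such that
$$\pi_j(\alpha\mid\xi)>\alpha\quad(0\le j\le k),\qquad y_1(\xi,\alpha)<G^{-1}(\alpha) \tag{13}$$
whenever $u(\xi)\le u_0$.

On the remaining set $\{\|J\xi\|^2\le d/u_0\}$, the functions $h_0,\dots,h_k$ are bounded below by a positive constant. So (12) gives (13) there too, for small $c$. Thus (13) holds for all $\xi$, and (1) completes the proof. Every bound used is locally uniform in $\alpha$.

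*Part* (ii). Suppose that $p=2k+2$ and $\kappa>1$. Then $\mu_k<0$, while the other factors in the leading term of (2) are positive for small $c$. Theorem 1 gives the result.

Suppose that $p\le2k+1$, and regard $h_k$ as a function on $\mathbb L^\perp\cong\mathbb R^p$. There $\mathcal M$ and $\mathcal B$ act as convolutions with symmetric, compactly supported probability measures. The Fourier transform of $\|x\|^{-2}$ is a positive multiple of $\|\cdot\|^{2-p}$. The multiplier of $\mathcal B(1-\mathcal M)^k$ is nonzero in a punctured neighbourhood of the origin. Hence $h_k$ is not identically zero.

Let $g\ge0$ be smooth and compactly supported on $\mathbb R^p$, with $g(0)=1$, and put $g_R(x)=g(x/R)$. As $R\to\infty$,
$$\int h_k\,g_R=2\kappa(p-2)\int\|x\|^{-2}\,\mathcal B\mathcal N^k(-\Delta)^kg_R=O(R^{p-2-2k})\to0 .$$
If $h_k$ were nonnegative, Fatou's lemma would force it to vanish identically. So $h_k(\xi)<0$ for some $\xi$, and (12) gives $\pi_k(\alpha\mid\xi)<\alpha$ for all small $c$.

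### A.4. Proofs of Theorems 3 and 4

Here $c=p-2$ and $q$ is fixed, so condition (a) holds. As $d\to\infty$ we have $\gamma\to1$ and $\kappa\to1$, and hence $A_j\to j!$. Proposition 2 gives $u_0>0$, independent of $d$, such that (13) holds for all large $d$ whenever $u(\xi)\le u_0$.

By (1) and a subsequence argument, Theorem 3 will follow if (13) holds eventually along every sequence $\xi=\xi_d$ with $\|J\xi\|^2/d\to\tau\in[0,\infty)$. The level may vary along the sequence, within a compact subset of $(0,1)$.

Along such a sequence, put $Z=X-\xi$. Both $\|Z\|^2/d$ and $Z^{\mathrm T}JX/d$ tend to $1$ in probability, and
$$\|JX\|^2/d\to\tau+1,\qquad L/d\to\tau/(1+\tau)=1-b_0(\tau)\qquad\text{in probability.} \tag{14}$$

*Additive correction.* We show by induction that, along every such sequence,
$$y_k(\xi,\alpha)/d\to1-\sum_{j<k}b_j(\tau). \tag{15}$$
This holds for $k=0$. Suppose that it holds for $k$. Since $b_j(\tau+1)=b_j(\tau)-b_{j+1}(\tau)$, (14) gives
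$$y_k(X,\alpha)/d\to1-\sum_{j<k}b_j(\tau+1)=\frac{\tau}{1+\tau}+b_k(\tau) \tag{16}$$
in probability. Thus $\{L-y_k(X,\alpha)\}/d\to-b_k(\tau)<0$ in probability. It follows that $e_k(\xi,\alpha)/d\to-b_k(\tau)$, which proves (15) for $k+1$. It also follows that $\pi_k(\alpha\mid\xi)\to1$. Together with (15) for $k=1$, this gives (13), and proves Theorem 3 for additive correction.

If instead $\|J\xi\|^2/d\to\infty$, then $u(X)\to0$ in probability, and regularity gives $y_k(X,\alpha)/d\to1$ in probability. With (16), this proves Theorem 4(i).

*Calibration.* The two schemes agree for $k\le1$, so we need only show that $\pi_2(\alpha\mid\xi)\to1$. The calibrated level is exponentially small in $d$, and we need the corresponding lower tail of $L$.

**Lemma 4.** *Suppose that $\|J\xi\|^2/d\to\tau\in(0,\infty)$ and $0<\ell<\tau/(1+\tau)$. Then*
$$-\frac2d\log H(d\ell\mid\xi)\to R(\ell,\tau)=\tau+1-v-\log(v\ell/\tau),$$
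*where $v>1$ solves $v+v^{-1}=\tau-\ell+2$. Moreover, $\Lambda(s)=R(1-s^{-1},s)$ is strictly decreasing on $(1,\infty)$.*

*Proof.* Let $r=d^{-1/2}\|JX\|$, let $\zeta$ be the angle between $JX$ and $J\xi$, and put $\tau_d=\|J\xi\|^2/d$. The density of $(r,\zeta)$ is
$$e^{d/2+o(d)}\,r^{p-1}\sin^{p-2}\zeta\ \exp\{-d(r^2-2r\tau_d^{1/2}\cos\zeta+\tau_d)/2\}.$$
Laplace's method applies, with exponent $-d\Phi/2$, where
$$\Phi(r,\zeta)=r^2-2r\tau^{1/2}\cos\zeta+\tau-1-\log(r^2\sin^2\zeta).$$
For fixed $\zeta\in(0,\pi/2)$, the minimum over $r$ is attained where $r-r^{-1}=\tau^{1/2}\cos\zeta$. It equals $R(\tau\sin^2\zeta,\tau)$, with $v=r^2>1$. If $\ell<\tau/(1+\tau)$, then $v>1+\tau$, and so
$$\partial R/\partial\ell=v/(v-1)-1/\ell<0 .$$

Since $JT(X)$ is a multiple of $JX$, we have $L\ge d\tau_d\sin^2\zeta$. An angle $\zeta>\pi/2$ has smaller density than $\pi-\zeta$. These facts give $H(d\ell\mid\xi)\le\exp\{-dR(\ell,\tau)/2+o(d)\}$.

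Conversely, locally uniformly in $r>1$,
$$L/d=(r-r^{-1}-\tau^{1/2}\cos\zeta)^2+\tau\sin^2\zeta+\|Z-JZ\|^2/d+o(1),$$
where $\|Z-JZ\|^2$ is a $\chi^2_q$ variable independent of $(r,\zeta)$. The first term vanishes at the minimizing $r$. Integrating over a small neighbourhood of a minimizer with $\tau\sin^2\zeta$ slightly below $\ell$ gives the matching lower bound.

For the last assertion, we have
$$\Lambda(s)=s+1-v-\log\{v(s-1)/s^2\},\qquad v+v^{-1}=s+s^{-1}+1 .$$
Differentiation gives
$$\Lambda'(s)=\frac{s^2-2}{s(s-1)}-\frac{s^2-1}{s^2}\cdot\frac{v}{v-1}.$$
The equation for $v$ can be written as $v-1=s+(sv-1)^{-1}$. Hence $v>s+1$, so $sv-1>s^2$ and $v-1<s+s^{-2}$. Therefore $v/(v-1)>(s^3+s^2+1)/(s^3+1)$, and
$$\Lambda'(s)<\frac{s^2-2}{s(s-1)}-\frac{(s-1)(s^3+s^2+1)}{s^2(s^2-s+1)}=-\frac1{s^2(s-1)(s^2-s+1)}<0.\qquad\square$$

Since $H$ is monotone and $R$ is continuous, the limit in Lemma 4 also holds along sequences $\ell_d\to\ell$, and for left limits of $H$. It is $+\infty$ if $\ell_d\to0$. Put $\Lambda(1)=\infty$. By (14), for every $\tau\ge0$,
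$$-\frac2d\log H(L\mid X)\to\Lambda(\tau+1)\quad\text{in probability under }\mathbb P_\xi, \tag{17}$$
and the same holds with the left limit $H(L-\mid X)$.

Suppose that $\|Jx\|^2/d\to\rho\in(0,\infty)$, and put $\beta=\exp[-d\{\Lambda(\rho+1)+\eta\}/2]$ with $\eta>0$. By (17), applied with $x$ as the parameter,
$$\pi_1(\beta\mid x)\le\mathbb P_x\{H(L-\mid X)\le\beta\}\to0 .$$
Hence $\beta_1(x,\alpha)\ge\beta$ eventually. Applying this with $x=X$ and $\rho=\tau+1$, we find that
$$\beta_1(X,\alpha)\ge\exp[-d\{\Lambda(\tau+2)+\eta\}/2]$$
with $\mathbb P_\xi$-probability tending to one.

By Lemma 4, we can choose $\eta$ with $\Lambda(\tau+2)+\eta<\Lambda(\tau+1)$. Then (17) shows that $H(L\mid X)<\beta_1(X,\alpha)$ with probability tending to one. This inequality implies $L\le y_1(X,\beta_1(X,\alpha))=y_2(X,\alpha)$. Thus $\pi_2(\alpha\mid\xi)\to1$, and Theorem 3 is proved.

*Theorem 4*(ii). Give $\xi$ the uniform distribution on the sphere of squared radius $d\tau$ in $\mathbb L^\perp$. Conditionally on $X$ and the angle $\zeta$, it is uniform on a sphere of squared radius $d\tau\sin^2\zeta$ in an affine space of dimension $p-1$. Also $\tau\sin^2\zeta\to\tau/(1+\tau)$ in probability.

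Consider a ball whose radius is at most $\lambda<1$ times that of this sphere. It meets the sphere within a cap of angular radius $\arcsin\lambda$, and the uniform measure of such a cap tends to zero. So the joint probability that the confidence ball covers $\xi$ and has $\hat y/d<\tau/(1+\tau)-\eta$ tends to zero. Since the average coverage is at least $\alpha$, the assertion follows.

### A.5. Proof of Theorem 5

For (i), the density of $n^{1/2}(\bar X-\theta)$ inherits the stated properties of $f_0$. Thus $S$ and $U$ are independent, $U$ is uniform, and $f$ is smooth and positive on $(0,\infty)$. Since $d$ is fixed, $\psi=f'/(d\,f)$ is again a coefficient. Under (b), the bound (6) is replaced by
$$\mathbb P_\xi(\|JX\|^2<c)=O(\gamma u^N)\quad\text{for every }N,$$
which suffices for (5).

The rest of Section A.1 is unchanged, except that $\nu$ in (8) and (10) need not equal $1-\kappa$. Since $\nu$ does not depend on $c$, the ratios $A_j/\gamma$, $j\le k$, still have positive limits as $c\to0$ when $p\ge2k+3$. Lemma 3 uses only that the density is positive and spherically symmetric, and bounded together with its first two derivatives. The arguments of Section A.3 for $p\ne2k+2$ therefore apply.

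For (ii), we use Prokhorov's theorem: normalized sums of independent and identically distributed random vectors with a density, mean zero and identity covariance converge to $N_d(0,I)$ in total variation. See Bally and Caramellino (2016) for the multivariate statement. Hence $\delta_n\to0$.

For every $\xi$, the probability of any event concerning $X$ differs from its value in the normal model by at most $\delta_n$. The bootstrap $\alpha$th quantile at $x$ is therefore at least the normal-model quantile $y_1(x,\alpha-\delta_n)$. For large $n$, the coverage is consequently at least
$$\pi_1(\alpha-\delta_n\mid\xi)-\delta_n\ge\alpha-2\delta_n,$$
where $\pi_1$ is computed in the normal model.
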